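# Fiducial priors for curved exponential families

Claude

*Autonomous unpublished manuscript*

**Abstract.** A fiducial prior is a prior whose posterior is an exact confidence distribution. We show that, in a regular model with a real parameter, a prior can be fiducial for infinitely many sample sizes only if the Kullback–Leibler divergence is locally translation invariant. In a curved exponential family of order two, such as Fisher's gamma hyperbola, this happens if and only if the model is the orbit of a one-parameter affine group and the prior is invariant. No ancillary statistic is assumed to exist. Under nondegeneracy conditions the result extends to any order. The fiducial distribution derived from the $p^*$-formula is a posterior under a strictly weaker condition.

**Keywords:** ancillary statistic, confidence distribution, Lindley's theorem, matching prior, Nile problem, $p^*$-formula.

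## 1 Introduction

Lindley (1958) proved that, when a continuous real sufficient statistic exists, Fisher's fiducial distribution (FD) is a Bayesian posterior only if the model can be transformed into a location model. Veronese and Melilli (2015) solved the corresponding problem for all real natural exponential families (NEFs), and called the resulting priors *fiducial*. Without a real sufficient statistic much less is known. Group invariance is sufficient, see Fraser (1961) and Taraldsen and Lindqvist (2015). The necessary conditions known to us come from the first terms of the coverage expansion of Welch and Peers (1963), see Datta and Mukerjee (2004, Ch. 2).

Let $X_1,\dots,X_n$ be i.i.d. with law $P_\theta$ and positive density $p_\theta$, where $\theta$ lies in an open interval $\Theta$. Throughout, a prior has a positive continuous density $\pi$, possibly improper, and its posterior $\Pi_n$ is almost surely proper for $n\ge n_0$. Put $C_n(\theta)=\Pi_n(\vartheta\le\theta)$. We call $\pi$ *fiducial for the sample size $n$* if $C_n$ is a confidence distribution (CD), that is, if
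$$
P_\theta\{C_n(\theta)\le\alpha\}=\alpha\qquad\text{for all }\theta\in\Theta,\ \alpha\in(0,1). \tag{1}
$$
This holds whenever the posterior equals an exact FD, whatever statistic or ancillary was used to build the latter. The *flat parameter* is $\phi(\theta)=\int_{\theta_0}^\theta\pi$, for a fixed $\theta_0$.

Veronese and Melilli (2016, Corollary 2), henceforth VM, observe that a fiducial prior must be the Jeffreys prior $I(\theta)^{1/2}$ and that
$$
I(\theta)^{-3/2}E_\theta\big[(\partial_\theta\log p_\theta)^3\big]\ \text{ must be constant.} \tag{2}
$$
They then study two curved exponential families by means of an approximate FD $h^*$, derived from the $p^*$-formula of Barndorff-Nielsen (1983). For the gamma hyperbola, (2) holds, a fiducial prior exists and $h^*$ is its posterior. For the normal correlation model, $h^*$ is only close to the Jeffreys posterior. These examples suggest two questions. Which curved exponential families have a fiducial prior? Is this the same as asking that $h^*$ be a posterior?

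In Section 2 we obtain a necessary condition for general regular models, of which the Jeffreys prior and (2) are the first two Taylor coefficients. In Section 3.1 we extend Lindley's theorem to all curved exponential families of order two, and to nondegenerate families of higher order. In Section 3.2 we answer the second question in the negative, and show that no condition on finitely many moments of the log-likelihood characterizes the models with a fiducial prior. Proofs are collected in the Appendix.

## 2 Fiducial priors: the general regular case

Let $K(t,\theta)=E_t\log(p_t/p_\theta)$. We use two assumptions.

**(A1)** The density $p_\theta(x)$ is continuous in $\theta$, and $E_t\sup_{\theta\in J}|\log(p_\theta/p_t)|<\infty$ for all $t$ and all compact $J\subset\Theta$. The function $K$ is of class $C^2$, and $I(t)=\partial^2_\theta K(t,\theta)|_{\theta=t}>0$.

**(A2)** For each compact $J\subset\Theta$ and each $b>0$ there is $c>0$ such that
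$$\sup_{t\in J}E_t\,\Pi_n(|\vartheta-t|\ge b)=O(e^{-cn}).$$

**Theorem 1.** *Assume (A1) and (A2), and let $\pi$ be fiducial for infinitely many sample sizes. Then each point of $\Theta$ has a neighbourhood in which, for some function $\kappa$,*
$$
K(t,\theta)=\kappa\big(\phi(t)-\phi(\theta)\big). \tag{3}
$$

Letting $\theta\to t$ in (3) shows that $I/\pi^2$ is constant, so $\pi$ is the Jeffreys prior. If the Bartlett identities hold, then in the flat parameter
$$
K(t,t+u)=\tfrac12 Iu^2-\tfrac1{12}E_t\big[(\partial_t\log p_t)^3\big]u^3+\cdots.
$$
Thus the cubic term of (3) is condition (2), and each later term gives a further necessary condition.

The proof does not use Edgeworth expansions. It applies (1) at exponentially small levels $\alpha$ and integrates over the parameter, which turns a statement about rare events into one about typical samples. Extracting frequentist information by such an integration is an idea shared with the shrinkage argument of Bickel and Ghosh (1990).

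## 3 Fiducial priors: the curved exponential case

### 3.1 A characterization by affine invariance

Let $\nu$ be a measure on $\mathbb R^d$ not concentrated on a hyperplane. Let $M$ be its log-Laplace transform and $N$ the interior of $\{M<\infty\}$. By a *curved exponential family of order $d$* we mean a model with $\nu$-densities
$$
p_\theta(x)=\exp\{\eta(\theta)\cdot x-M(\eta(\theta))\},\qquad\theta\in\Theta,
$$
where $\eta:\Theta\to N$ is real analytic, has $\eta'\ne0$, is a homeomorphism onto its image and lies in no hyperplane. Hyperplanes are always affine, and no smoothness of $\nu$ is required. We write $\mu(\theta)$ and $V(\theta)$ for the mean and the covariance matrix of $X$.

For $d\ge3$ we need two nondegeneracy conditions.

**(B1)** The mean curve $\mu(\Theta)$ lies in no hyperplane.

**(B2)** For some $\theta_0$, no nonzero homogeneous polynomial on $\mathbb R^d$ that is constant in the direction $\eta'(\theta_0)$ vanishes on all the chords $\eta(\theta)-\eta(\theta_0)$.

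Condition (B2) is automatic for $d\le3$. Indeed, such a polynomial is then a form in at most two variables, so its zeros lie in finitely many hyperplanes, and the analytic curve of chords would lie in one of them. For any $d$, (B2) holds if the curve $\eta$ lies on no algebraic hypersurface.

**Theorem 2.** *Consider a curved exponential family of order $d$. If $d\ge3$, assume (B1) and (B2). The following statements are equivalent.*

*(a) The prior $\pi$ is fiducial for infinitely many sample sizes.*

*(b) The prior $\pi$ is fiducial for every $n\ge n_0$.*

*(c) The flat parameter ranges over $\mathbb R$, and there is a one-parameter group $(g_\phi)$ of affine maps of $\mathbb R^d$ such that $P_\phi$ is the image of $P_0$ under $g_\phi$.*

*In this case, in the flat parameter, $\eta''=B\eta'$ for a constant matrix $B$, and the law under $P_\phi$ of*
$$
Z_\phi=e^{\phi B^T}\{X-\mu(\phi)\} \tag{4}
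$$
*does not depend on $\phi$.*

The implication from (c) to (b) is classical, and the new part is that (a) implies (c). The existence of an ancillary complement is here a conclusion: if $T$ is the posterior median of $\phi$, then $g_{-T}(\bar X)$ is ancillary and, together with $T$, it determines $\bar X$. We do not know whether (B1) and (B2) can be dropped, nor what holds for one isolated sample size.

For the order considered by VM, the possible curves can be listed. The list is akin to Ferguson's (1962) description of exponential location families, where invariance is a hypothesis.

**Corollary 1.** *If a curved exponential family of order two has a prior that is fiducial for infinitely many sample sizes, then $\eta(\phi)$ is, up to an affine map, one of*
$$
(e^{a\phi},e^{a'\phi}),\qquad(\phi,e^{a\phi}),\qquad(e^{a\phi},\phi e^{a\phi}),\qquad(\phi,\phi^2),\qquad\phi\in\mathbb R,
$$
*with $a,a'$ distinct and nonzero.*

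All four types occur.

- The first is given by two independent exponential variables with rates $e^{a\phi}$ and $e^{a'\phi}$. The gamma hyperbola is the case $a'=-a$.
- The second is given by a $N(\phi,1)$ variable and an independent exponential variable with rate $e^{a\phi}$.
- The third is given by the location family with error density proportional to $\exp(z-ze^z)$.
- The fourth is given by a $N(\phi,1/W)$ variable whose precision $W$ is observed and uniform on $(1,2)$.

*Example 1* (Nonlinear normal regression). Let $X$ be normal with mean $\eta(\theta)$ and identity covariance matrix. The score is normal, so (2) holds for every curve. Since $\mu=\eta$, (B1) holds too. Under (a), Step 1 of the proof of Theorem 2 gives $\eta''=B\eta'$ in the flat parameter, and shows that $\eta'(\theta)\cdot\eta'(t)$ depends only on $t-\theta$. Hence $B+B^T=0$ and (4) is standard normal. Step 2, the only place where (B2) is used, is therefore unnecessary, and the theorem holds for all $d$. Up to a rigid motion, the curves with a fiducial prior are exactly
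$$
\eta(\phi)=(a\phi,\ r_1\cos\omega_1\phi,\ r_1\sin\omega_1\phi,\dots,r_m\cos\omega_m\phi,\ r_m\sin\omega_m\phi),\qquad\phi\in\mathbb R,
$$
with $a\neq0$. These are screw lines in the sense of von Neumann and Schoenberg (1941). The linear coordinate must be present, since otherwise $\eta$ is almost periodic and is not a homeomorphism. In particular, no such model of even order has a fiducial prior. $\diamond$

### 3.2 The fiducial distribution derived from the $p^*$-formula

Let $A$ be a conditioning statistic such that $(\hat\theta,A)$ is equivalent to $\bar X$, where $\hat\theta$ is the maximum likelihood estimator. The density $p^*_\theta(\hat\theta\mid A)$ is proportional, as a function of $\hat\theta\in\Theta$, to the normed likelihood times the square root of the observed information. Following VM, if its distribution function $F^*_\theta$ decreases in $\theta$ from 1 to 0, we put $h^*=-\partial_\theta F_\theta^*$.

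We assume that the mean curve is a level set of $A$, as it is for the affine ancillary used by VM. At $\bar X=\mu(t)$ we have $\hat\theta=t$, so on this level set
$$
p^*_\theta(t)=c_n(\theta)\,I(t)^{1/2}e^{-nK(t,\theta)}. \tag{5}
$$

**Theorem 3.** *Consider a curved exponential family for which (5) can be normalized when $n$ is large.*

*(i) For $\theta<t$ sufficiently close to any given point, and $\bar X=\mu(t)$,*
$$
\lim_{n\to\infty}\frac{1-F^*_\theta(t)}{C_n(\theta)}=-\frac{\pi(t)\,\partial_\theta K(t,\theta)}{\pi(\theta)\,\partial_tK(t,\theta)}. \tag{6}
$$

*(ii) If, for infinitely many $n$, $h^*$ equals the posterior density at every point of the mean curve, then $\phi(\Theta)=\mathbb R$ and (3) holds on all of $\Theta^2$.*

*(iii) Conversely, assume (B1), $\phi(\Theta)=\mathbb R$ and (3). Then $\eta''=B\eta'$ in the flat parameter. With $A=e^{\hat\phi B^T}\{\bar X-\mu(\hat\phi)\}$, $h^*$ equals the posterior density for every sample with a unique $\hat\phi$, positive observed information and a proper posterior.*

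Fraser and Reid (2002) equate Bayesian and frequentist tail approximations to define data-dependent priors. Part (ii) describes when one fixed prior can do this job. The statistic in (iii) need not be exactly ancillary.

*Example 2* (Normal correlation model). In Example 3 of VM the observations are standard bivariate normal with correlation $\theta$, and the Jeffreys prior is $(1+\theta^2)^{1/2}/(1-\theta^2)$. Here
$$
\partial_tK=\frac{(t-\theta)(1+t\theta)}{(1-t^2)(1-\theta^2)},\qquad
\partial_\theta K=\frac{(\theta-t)(1+\theta^2)}{(1-\theta^2)^2},
$$
so the limit (6) is $1/\cos(\arctan t-\arctan\theta)$. It exceeds 1, but only by $O((t-\theta)^2)$. This is consistent with the closeness of the two confidence curves reported by VM. $\diamond$

*Example 3* (A perturbed gamma hyperbola). Fix $m\ge2$ and a nonzero smooth function $f$ with compact support in $(0,\infty)^2$. Put $q=(\partial_1\partial_2-1)^mf$ and, for small $\varepsilon>0$,
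$$
p_\theta(x)=\exp\{-e^{-\theta}x_1-e^{\theta}x_2\}\{1+\varepsilon q(x)\},\qquad x\in(0,\infty)^2,\ \theta\in\mathbb R .
$$
The Laplace transform of $q$ is $(s_1s_2-1)^m$ times that of $f$. Thus $q\ne0$, $p_\theta$ is a Lebesgue density, and its moments of order less than $m$ are those of the gamma hyperbola. The two models have the same likelihood function and the same divergence $K$. By Theorem 3(iii), $h^*$ is the Jeffreys posterior for every $n$, and $A$ is equivalent to Fisher's statistic $(\bar X_1\bar X_2)^{1/2}$.

Nevertheless, no prior is fiducial for infinitely many $n$. Otherwise, by (4), the law of $(e^{-\theta}X_1,e^\theta X_2)$ would be free of $\theta$. Then $q$ would be constant on each hyperbola $x_1x_2=\text{const}$, which is impossible for a nonzero function with compact support.

Hence $h^*$ can be an exact posterior without being an exact CD. Moreover, since $m$ is arbitrary, joint moments of the log-likelihood up to a fixed order cannot decide whether a fiducial prior exists. $\diamond$

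## Appendix

Unless stated otherwise we use the flat parameter and still call it $\theta$, so that $\pi=1$. Assumption (A2) is unaffected by this change. Put
$$
Y_\theta(u)=\log\{p_{\theta+u}(X)/p_\theta(X)\},
$$
and let $\bar Y_\theta$ be the sample mean of this random function. Fix $\theta_0$ and $b>0$ with $[\theta_0-3b,\theta_0+3b]\subset\Theta$. For a continuous function $y$ on $[-2b,2b]$ define
$$
L_n(y)=\frac1n\log\frac{\int_{-2b}^{2b}e^{ny(u)}du}{\int_{-2b}^{0}e^{ny(u)}du},\qquad
L(y)=\max_{[-2b,2b]}y-\max_{[-2b,0]}y .
$$
The functionals $L_n$ are 2-Lipschitz in the supremum norm and converge pointwise to $L$.

Let $c$ be given by (A2) for this $b$ and $J=[\theta_0-2b,\theta_0+2b]$. Call $G$ *admissible* if it is a smooth distribution function whose density has compact support in $(0,c)$. For such a $G$ put
$$
D_n(\theta)=\int_{-b}^bE_{\theta+s}\,G\{L_n(\bar Y_\theta)\}\,ds .
$$

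**Lemma 1.** *Assume (A1) and (A2), and let $\theta_1<\theta_2$ lie in $[\theta_0-b,\theta_0+b]$. Then $D_n(\theta_1)-D_n(\theta_2)$ is exponentially small along the sample sizes for which $\pi$ is fiducial.*

*Proof.* Put $\Gamma_n(v)=G(-n^{-1}\log v)$ and $w_n=-\Gamma_n'$. Then $\Gamma_n(0)=1$, $\Gamma_n(1)=0$, and $0\le w_n\le Ce^{c'n}$ for some $c'<c$. We write $\approx$ for equality up to $O(e^{-(c-c')n})$.

If $\pi_n$ is the posterior density, then
$$
\Gamma_n(C_n(\theta_1))-\Gamma_n(C_n(\theta_2))=\int_{\theta_1}^{\theta_2}w_n(C_n(\theta))\,\pi_n(\theta)\,d\theta .
$$
Since the prior is flat, $\pi_n(\theta)\prod_ip_t(X_i)$ is symmetric in $t$ and $\theta$. Tonelli's theorem gives
$$
\int_JE_t\big[\Gamma_n(C_n(\theta_1))-\Gamma_n(C_n(\theta_2))\big]dt
=\int_{\theta_1}^{\theta_2}E_\theta\big[w_n(C_n(\theta))\,\Pi_n(J)\big]d\theta\approx\theta_2-\theta_1 . \tag{7}
$$
In the last step we used (A2) to replace $\Pi_n(J)$ by 1, and (1) to obtain $E_\theta w_n(C_n(\theta))=\int_0^1w_n=1$.

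Now let $\theta$ be $\theta_1$ or $\theta_2$, and let $t\in J$. The Lipschitz constant of $\Gamma_n$ is at most $Ce^{c'n}$. By (A2), uniformly in $t$, we have $E_t\Gamma_n(C_n(\theta))\approx1$ if $t\ge\theta+b$, and $E_t\Gamma_n(C_n(\theta))\approx0$ if $t\le\theta-b$.

The quantity $\exp\{-nL_n(\bar Y_\theta)\}$ is the posterior probability of $\{\vartheta\le\theta\}$ given $|\vartheta-\theta|\le2b$. If $|t-\theta|\le b$, it differs from $C_n(\theta)$ by at most $\Pi_n(|\vartheta-t|\ge b)$. Therefore
$$
\int_JE_t\Gamma_n(C_n(\theta))\,dt\approx D_n(\theta)+\theta_0+b-\theta .
$$
Substitution in (7) proves the lemma. $\diamond$

*Proof of Theorem 1.* In the original parameter, $K$ and its gradient vanish on the diagonal, where $\partial_t^2K=\partial_\theta^2K=I>0$. So near a point of the diagonal, $K$ strictly increases as either argument moves away from the other. This property survives the change of parameter. Choose $b$ so that it holds on $[\theta_0-3b,\theta_0+3b]^2$.

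Let $t=\theta+s$. By the uniform law of large numbers, under $P_t$ the function $\bar Y_\theta(u)$ converges uniformly to $K(t,\theta)-K(t,\theta+u)$, almost surely. Hence $L_n(\bar Y_\theta)$ tends to $K(t,\theta)$ if $s>0$, and to 0 if $s\le0$. By Lemma 1 and bounded convergence,
$$
\int_0^bG\{K(\theta+s,\theta)\}\,ds
$$
does not depend on $\theta\in[\theta_0-b,\theta_0+b]$.

Let $s_\theta$ be the inverse of $s\mapsto K(\theta+s,\theta)$ on $[0,b]$. When the support of $G'$ is close enough to 0, the integral equals $b-\int G'(v)s_\theta(v)\,dv$. As $G$ is arbitrary, $s_\theta(v)$ is free of $\theta$ for small $v$. Thus $K(\theta+s,\theta)$ is free of $\theta$ for small $s>0$. Reversing the sign of the parameter preserves (1) and gives the result for $s<0$. $\diamond$

**Lemma 2.** *A curved exponential family satisfies (A1) and (A2).*

*Proof.* We use the original parameter. Assumption (A1) is immediate. Put $\ell(\theta;x)=\log p_\theta(x)$, and fix $\theta_0$ and $\epsilon>0$.

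The function $x\mapsto\int e^{n_0\ell(\theta;x)}\pi(\theta)d\theta$ is convex and is almost surely finite at the mean of $n_0$ observations. It is therefore finite and continuous on the interior of the convex support of $\nu$, which contains $\mu(\theta_0)$.

Since $\eta$ is a homeomorphism, the points $\eta(\theta)$ with $|\theta-\theta_0|\ge\epsilon$ lie outside some closed ball in $N$ centred at $\eta(\theta_0)$. The function $\xi\mapsto\xi\cdot x-M(\xi)$ is strictly concave, and for $x=\mu(\theta_0)$ its maximum is at the centre. By continuity on the sphere and concavity along rays, there are $\gamma>0$ and a neighbourhood $U$ of $\mu(\theta_0)$ such that
$$
\ell(\theta;x)\le\ell(\theta_0;x)-2\gamma\qquad\text{for }x\in U,\ |\theta-\theta_0|\ge\epsilon .
$$
Taking $U$ small, we also have $\ell(\theta;x)\ge\ell(\theta_0;x)-\gamma$ for $x\in U$ and $\theta$ near $\theta_0$. With the integrability just proved, this gives $\Pi_n(|\vartheta-\theta_0|\ge\epsilon)=O(e^{-\gamma n})$ uniformly on $\{\bar X\in U\}$. By Chernoff's bound, $P_t(\bar X\notin U)$ is exponentially small, uniformly for $t$ near $\theta_0$. A finite covering of $J$ gives (A2). $\diamond$

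Suppose now that (a) of Theorem 2 holds. By Theorem 1, $\pi$ is the Jeffreys prior, so the model is analytic in the flat parameter. By analytic continuation, $K(t,\theta)=\kappa(t-\theta)$ on $\Theta^2$, with $\kappa$ analytic, $\kappa(0)=\kappa'(0)=0$ and $\kappa''(0)>0$. Consider the property
$$
(H_j)\qquad E_{\theta+s}\prod_{i=1}^jY_\theta(u_i)\ \text{ is free of }\theta,\ \text{for all }s,u_1,\dots,u_j .
$$
Here and below, all arguments are restricted so that the parameter values lie in $\Theta$. Property $(H_1)$ holds, because $E_{\theta+s}Y_\theta(u)=\kappa(s)-\kappa(s-u)$. Differentiating $(H_{j-1})$ in $s$ shows that
$$
E_{\theta+s}\Big[Y_\theta'(s)\prod_{i=1}^{j-1}Y_\theta(u_i)\Big]\ \text{ is free of }\theta. \tag{8}
$$

**Lemma 3.** *Assume (a) and $(H_1),\dots,(H_{j-1})$, with $j\ge2$. Then $E_t[Y_t(u)^j]$ is free of $t$.*

*Proof.* Choose $b$ so that $\kappa''>0$ on $[-3b,3b]$, and take $\theta_1,\theta_2$ as in Lemma 1. All realizations of $Y_{\theta_1}$ and $Y_{\theta_2}$ lie in one finite-dimensional space $\mathcal E$ of analytic functions on $[-2b,2b]$ that vanish at 0.

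For $|s|\le b$, let $Y$ have the law of $Y_{\theta_1}$ under $P_{\theta_1+s}$, and let $\tilde Y$ have the law of $Y_{\theta_2}$ under $P_{\theta_2+s}$. These random vectors have an exponential moment bounded uniformly in $s$, and their moments of order less than $j$ agree. Their common mean is $y_s(u)=\kappa(s)-\kappa(s-u)$. Put
$$
T_s=E\,Y^{\otimes j}-E\,\tilde Y^{\otimes j}.
$$

*Smooth convergence.* We claim that $F_n=G\circ L_n$ converges to $F=G\circ L$, with all derivatives, uniformly on a neighbourhood in $\mathcal E$ of the compact set $\{y_s:|s|\le b\}$. It suffices to argue near each $y_s$.

If $s\le0$, then $L(y_s)=0$, so $F$ and $F_n$ vanish on a fixed neighbourhood of $y_s$ for large $n$.

If $s>0$, every $y$ near $y_s$ has $y''<0$ and a maximizer $\hat u\in(0,2b)$ that depends smoothly on $y$. Write
$$
\int_{-2b}^{2b}e^{ny}=n^{-1/2}e^{ny(\hat u)}\alpha_n(y),\qquad\int_{-2b}^0e^{ny}=n^{-1}\beta_n(y).
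$$
Substitute $z=\operatorname{sign}(u-\hat u)\{2y(\hat u)-2y(u)\}^{1/2}$ in the first integral and $z=-y(u)$ in the second. Both substitutions are diffeomorphisms in $u$, smooth in $(u,y)$. They express $\alpha_n$ and $\beta_n$ as integrals of smooth positive Jacobians against $n^{1/2}e^{-nz^2/2}$ and $ne^{-nz}$. Differentiating the limits of integration in $y$ produces only exponentially small terms. So $\alpha_n$ and $\beta_n$ are bounded away from 0, and they and their derivatives are bounded, uniformly in $n$. The claim follows from
$$
L_n=L+\frac{\log n}{2n}+\frac1n\log\frac{\alpha_n}{\beta_n}.
$$

*Lindeberg's replacement.* Multiply $F_n$ by a fixed smooth cutoff, supported in this neighbourhood and equal to 1 near $\{y_s\}$. By Chernoff's bound, its expectations at the two sample means change by exponentially small amounts.

Now replace $n$ independent copies of $Y$ by copies of $\tilde Y$, one at a time. At the $i$th replacement, let $W_i$ be $1/n$ times the sum of the other $n-1$ terms. By Taylor's formula and the equality of lower moments, the difference between the expectations before and after this replacement is
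$$
\frac{1}{j!\,n^j}E\langle\nabla^jF_n(W_i),T_s\rangle+O(n^{-j-1}).
$$
Moreover $W_i\to y_s$ in mean square, uniformly in $i$ and $s$. We sum over $i$, integrate over $s$ and multiply by $n^{j-1}$. Lemma 1 then gives
$$
\int_0^b\langle\nabla^jF(y_s),T_s\rangle\,ds=0. \tag{9}
$$

*Evaluation of (9).* By (8), the contraction of $T_s$ with the functional $y\mapsto y'(s)$ is zero. Since $T_s$ is symmetric, it is a tensor over the subspace $\mathcal E_s=\{y:y'(s)=0\}$, which contains $y_s$. For $s>0$ and $y\in\mathcal E_s$ near $y_s$, concavity gives $L(y)=y(s)$, which is linear in $y$. Hence (9) becomes
$$
\int_0^bG^{(j)}(\kappa(s))\,\delta(s)\,ds=0,\qquad\delta(s)=E[Y(s)^j]-E[\tilde Y(s)^j].
$$
The admissible densities $G'$ span $C_c^\infty(0,c)$. So $\delta(s)/\kappa'(s)$, as a function of $v=\kappa(s)$, has zero derivative of order $j-1$ for small $v>0$. It is there a polynomial of degree at most $j-2$.

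On the other hand, $\delta(s)$ is also the value of $T_s$ on $j$ copies of the functional $y\mapsto y(s)-sy'(s)$. This functional has norm $O(s^2)$, because $y(0)=0$. Thus
$$
\delta(s)/\kappa'(s)=O(s^{2j-1})=O(v^{j-1/2}),
$$
and the polynomial is zero.

We have shown that $E_{\theta+s}[Y_\theta(s)^j]$ is free of $\theta$, for $\theta$ near $\theta_0$ and small $s>0$. Since $Y_\theta(s)=-Y_{\theta+s}(-s)$, the lemma follows by analytic continuation. $\diamond$

*Proof of Theorem 2.* Clearly (b) implies (a). Assume (a), and place the origin of the flat parameter at the point $\theta_0$ of (B2).

*Step 1: the curve.* Differentiating $K(t,\theta)=\kappa(t-\theta)$ once in each argument gives
$$
\eta'(\theta)\cdot\mu'(t)=\kappa''(t-\theta).
$$
Call a smooth vector function $w$ *compatible* if $\eta'(\theta)\cdot w(t)$ depends only on $t-\theta$. Then $\eta''(\theta)\cdot w(t)=-\eta'(\theta)\cdot w'(t)$. If values of compatible functions span $\mathbb R^d$, choosing a basis among them gives $\eta''=B\eta'$ with $B$ constant. Under (B1), and in particular for $d=1$, the values of $\mu'$ suffice.

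For $d=2$ we construct a second compatible function. By $(H_1)$, (8) and Lemma 3 with $j=2$, the covariance matrix of $(Y_t'(0),Y_t(u))$ under $P_t$ is free of $t$. Its determinant is the square of
$$
\{\det V(t)\}^{1/2}\det\big(\eta'(t),\ \eta(t+u)-\eta(t)\big).
$$
This analytic function is therefore free of $t$ as well. Differentiating in $u$ shows that the vector $w(t)$ defined by $\xi\cdot w(t)=\{\det V(t)\}^{1/2}\det(\eta'(t),\xi)$ is compatible. It is nonzero and orthogonal to $\eta'(t)$, whereas $\eta'(t)\cdot\mu'(t)>0$. So $w(t)$ and $\mu'(t)$ span $\mathbb R^2$.

Thus $\eta''=B\eta'$ in every case. With $\Delta(u)=\int_0^ue^{vB}\eta'(0)\,dv$, we have $\eta(t+u)-\eta(t)=e^{tB}\Delta(u)$, and so
$$
Y_t(u)=\Delta(u)\cdot Z_t-\kappa(-u). \tag{10}
$$
Since $\eta$ is analytic and lies in no hyperplane, the chords $\Delta(u)$ with small $u$ span $\mathbb R^d$.

*Step 2: the pivot.* We show by induction that the moments of $Z_t$ under $P_t$ are free of $t$. The mean is 0. Suppose the claim holds up to order $j-1$. By (10) and the identity $Y_\theta(u)=Y_{\theta+s}(u-s)-Y_{\theta+s}(-s)$, the properties $(H_1),\dots,(H_{j-1})$ hold. Consider the homogeneous polynomial
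$$
Q(\xi)=E_t[(\xi\cdot Z_t)^j]-E_0[(\xi\cdot Z_0)^j].
$$
We have $Y_t'(0)=\eta'(0)\cdot Z_t$. So (8) with $s=0$, together with the spanning property of the chords, shows that $Q$ is constant in the direction $\eta'(0)$. Lemma 3 and (10) give $Q(\Delta(u))=0$ for small $u$, and hence for all $u$. By (B2), $Q=0$, which completes the induction.

Since $Z_t$ has an exponential moment, its moments determine its law, which is therefore free of $t$.

*Step 3: the group.* Step 2 gives $V(t)=e^{-tB^T}V(0)e^{-tB}$. Hence $\mu'(t)=V(t)\eta'(t)=e^{-tB^T}\mu'(0)$. Extend $\mu$ to $\mathbb R$ by this formula. The maps
$$
g_t(x)=\mu(t)+e^{-tB^T}\{x-\mu(0)\}
$$
form a one-parameter group, and $g_t$ carries $P_0$ to $P_t$ for $t\in\Theta$.

It remains to prove that $\Theta=\mathbb R$. By (10), for a small $u_0>0$ the quantity $E_te^{2Y_t(u)}=E_0e^{2Y_0(u)}$ is at most a constant $R$ when $|u|\le u_0$. Suppose that $\inf\Theta$ is finite. Fix $t\in\Theta$ within $u_0$ of it, and fix $n$ satisfying (1). The Cauchy–Schwarz inequality gives, for $\theta<t$,
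$$
\tfrac12=E_\theta C_n(\theta)\le R^{n/2}\{E_tC_n(\theta)^2\}^{1/2}.
$$
The right side tends to 0 as $\theta\downarrow\inf\Theta$, a contradiction. The upper endpoint is treated in the same way, and (c) follows.

Finally, assume (c). The law of the process $Y_t$ under $P_t$ is free of $t$. So is the law of $q_\alpha-t$, where $q_\alpha$ is the posterior $\alpha$-quantile, and therefore $\int_{\mathbb R}P_t(0\le q_\alpha\le1)\,dt=1$. For measurable $w\ge0$, the symmetry used in (7) gives
$$
\int_0^1E_\theta\,w(C_n(\theta))\,d\theta=\int_{\mathbb R}E_t\int_0^1w(\alpha)\mathbf 1\{0\le q_\alpha\le1\}\,d\alpha\,dt=\int_0^1w(\alpha)\,d\alpha .
$$
The integrand on the left is free of $\theta$, so (1) holds. $\diamond$

*Proof of Corollary 1.* We have $\eta'(\phi)=e^{\phi B}\eta'(0)$ for all real $\phi$, and these vectors span $\mathbb R^2$. If $B$ has real eigenvalues, its Jordan form gives the four listed curves. Purely imaginary eigenvalues give a periodic curve, which is not injective. Any other nonreal eigenvalues give a spiral. Its centre lies in its convex hull, and hence in $N$. Then $I(\phi)\to0$ as the curve approaches the centre, whereas $I$ is constant. $\diamond$

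*Proof of Theorem 3.* For (i) we use the original parameter. Fix a point and a neighbourhood $U$ of it such that $K$ is strictly convex in each argument on $U^2$. In the full NEF, the divergence increases when either natural parameter moves away from the other along a straight line. Since $\eta$ is a homeomorphism, $K(v,\theta)$ and $K(t,v)$ are bounded away from 0 for $v\notin U$, uniformly for $t,\theta$ near the fixed point.

It follows that, for $\theta<t$ close enough to that point, $K(\cdot,\theta)$ has on $\{v\ge t\}$ a well separated minimum at $t$. Likewise $K(t,\cdot)$ has on $\{v\le\theta\}$ a well separated minimum at $\theta$. The integrals defining $F^*$ are finite by assumption, and those defining $C_n$ are finite by the proof of Lemma 2. With $\gamma_n=\int_{\mathbb R}e^{-nz^2/2}dz$, Laplace's method gives
$$
1-F^*_\theta(t)\sim\frac{I(t)^{1/2}e^{-nK(t,\theta)}}{n\gamma_n\,\partial_tK(t,\theta)},\qquad
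C_n(\theta)\sim-\frac{\pi(\theta)\,I(t)^{1/2}e^{-nK(t,\theta)}}{n\gamma_n\,\pi(t)\,\partial_\theta K(t,\theta)} .
$$
This proves (6).

For (ii), the limit in (6) is 1. In the flat parameter this reads $(\partial_t+\partial_\theta)K=0$ for $\theta<t$ near the diagonal. As after Theorem 1, $\pi$ is the Jeffreys prior, and analytic continuation gives (3) on $\Theta^2$. Now $p^*_\theta(t)$ is proportional to $e^{-n\kappa(t-\theta)}$ on $\Theta$. If $\inf\Theta$ were finite, then as $\theta\downarrow\inf\Theta$ the integral of this function to the left of a fixed $t$ would stay bounded, while the integral to the right would stay away from 0. So $F_\theta^*(t)$ would not tend to 1, contrary to the definition of $h^*$. The upper endpoint is excluded in the same way.

For (iii), under (B1) Step 1 of the proof of Theorem 2 uses only (3). It gives $\eta''=B\eta'$ and (10). The normed likelihood is therefore
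$$
\exp\big[n\{\Delta(\phi-\hat\phi)\cdot A-\kappa(\hat\phi-\phi)\}\big],
$$
and the observed information depends only on $A$. Hence $p^*_\phi(\hat\phi\mid A)=f_A(\hat\phi-\phi)$, where the density $f_A$ is proportional to this expression. It follows that $h^*(\phi)=f_A(\hat\phi-\phi)$, which is the posterior density under the flat prior. $\diamond$
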